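# The Exact Limits of Orthogonal Embeddings for the Angular Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Choromanski, Rowland and Weller showed that orthogonalizing the rows of a Gaussian matrix lowers the mean squared error (MSE) of the sign estimator of the angular kernel. We ask how much more any random $m\times n$ matrix can gain. For $m\le n$ it can gain nothing: their estimator is exactly minimax at every angle. For $m>n$ we prove lower bounds that are attained exactly, at all angles at once, by randomly rotated equiangular tight frames ($n\ge6$), Kerdock systems of Hadamard-diagonal blocks ($n\ge16$), and the $E_8$ and Leech systems. In high dimensions the Kerdock embedding has up to 22.7% lower MSE than stacked orthogonal blocks, and is faster to apply. The key result is that the pair potential governing the MSE has a positive $k$th derivative whenever $n\ge 2k+2$. This threshold is best possible for every even $k$. In three dimensions, even the universally optimal icosahedron fails to be minimax.

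## 1 Introduction

The angular kernel is $K^{\rm ang}(\mathbf x,\mathbf y)=1-2\theta/\pi$, where $\theta$ is the angle between $\mathbf x,\mathbf y\in\mathbb R^n$. Given a random matrix $\mathbf M\in\mathbb R^{m\times n}$, it is estimated from $m$ bits per vector by
$$\widehat K^{\mathbf M}(\mathbf x,\mathbf y)=\tfrac1m\operatorname{sign}(\mathbf{Mx})^\top\operatorname{sign}(\mathbf{My}).\tag{1}$$
Choromanski et al. (2017, Theorem 4.3) proved that the Gaussian orthogonal matrix $\mathbf G_{\rm ort}$ gives smaller MSE than an iid Gaussian matrix. For $m>n$ they stack independent orthogonal blocks. They also study (1) for arbitrary $\mathbf M$, which raises the question of the best choice. Our contributions are as follows:

- In §3: For $m\le n$, no random matrix improves on the worst-case MSE of $\mathbf G_{\rm ort}$ at any angle. Neither does any unbiased binary embedding, however nonlinear.
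- In §4: Exactly optimal embeddings for infinite families with $m>n$, and a lower bound for every $m$. For $n$ a power of 4, this determines the optimum up to a factor $1+O(1/n)$ for every multiple $m$ of $n$ up to $n(n+2)/2$.
- In §5: Examples showing that conditions on the dimension are needed.

Complete proofs are in the Appendix.

### 1.1 Background and related work

The estimator (1) with iid rows is due to Charikar (2002). Ji et al. (2012) showed that orthogonal rows reduce its variance for $\theta\le\pi/2$, and Choromanski et al. (2017) treated all angles. These results compare two particular distributions. Recent guarantees for products of Hadamard blocks (Ben-Basat et al., 2026) take a uniformly random rotation as their benchmark.

Rowland et al. (2018) posed the search for a best coupling of samples as an optimal transport problem. Reid et al. (2023) found the best coupling of directions, independent of the norms, for a block of positive exponential features. Reid et al. (2025) optimized the norms of two orthogonal frequencies. These results do not cover sign features.

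The closest work is that of Bilyk and Lacey (2017). They average the squared error of (1) over independent uniform $\mathbf x,\mathbf y$, obtain a pair energy with potential $\arcsin^2(\mathbf z^\top\mathbf z')$, and suggest equiangular lines and frames as candidate minimizers. All derivatives of that potential with respect to $(\mathbf z^\top\mathbf z')^2$ are positive, so the theory of universal optimality (Cohn and Kumar, 2007) applies to it.

At a *fixed* angle this property can fail in every dimension, and the conclusion can fail too (§5). We use the linear programming argument of Cohn and Kumar, which builds on work of Delsarte, Levenshtein and Yudin and needs only finitely many derivatives. The new ingredient is Theorem 4.1, which supplies those derivatives. Its proof inverts the law of a sample correlation, an idea taken from Olkin and Pratt (1958).

## 2 The family of sign embeddings

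We allow any random $\mathbf M$ whose rows are almost surely nonzero. The rows may be dependent and non-Gaussian, and (1) may be biased. Throughout, $n\ge2$, $0<\theta<\pi$ and $K=1-2\theta/\pi$.

**Definition 2.1.** The minimax error at angle $\theta$ is
$$\mathrm{MSE}^*_{n,m}(\theta)=\inf_{\mathbf M}\ \sup_{\angle(\mathbf x,\mathbf y)=\theta}\mathbb E\big[(\widehat K^{\mathbf M}(\mathbf x,\mathbf y)-K)^2\big].$$

The law of $\mathbf M$ may depend on $\theta$ here, although our optimal matrices will not.

Let $\mathbf O$ be Haar distributed on $O(n)$. A *uniform pair at angle $\theta$* is the image under $\mathbf O$ of a fixed pair of unit vectors at that angle. For such a pair, and unit vectors $\mathbf z,\mathbf z'$ with $(\mathbf z^\top\mathbf z')^2=u$, define the *potential*
$$f(u)=f_{n,\theta}(u)=\mathbb E\operatorname{sign}\big[(\mathbf z^\top\mathbf x)(\mathbf z^\top\mathbf y)(\mathbf z'^\top\mathbf x)(\mathbf z'^\top\mathbf y)\big].$$
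It is continuous in $(\theta,u)$, is unchanged by $\theta\mapsto\pi-\theta$, and has $f(1)=1$. Let $U\sim\mathrm{Beta}(\frac12,\frac{n-1}2)$ be the squared inner product of two independent uniform unit vectors. Then $\mathbb Ef(U)=K^2$.

For a matrix $\mathbf Z$ whose normalized rows are $\mathbf z_1,\dots,\mathbf z_m$, put
$$u_{ij}=(\mathbf z_i^\top\mathbf z_j)^2,\qquad \mathcal E(\mathbf Z)=\frac1{m^2}\sum_{i,j}f(u_{ij})-K^2.$$

**Lemma 2.2.** The MSE of $\widehat K^{\mathbf M}$, averaged over a uniform pair at angle $\theta$, is $\mathbb E\,\mathcal E(\mathbf M)$. For fixed $\mathbf Z$, the estimator $\widehat K^{\mathbf{ZO}}$ is unbiased with MSE $\mathcal E(\mathbf Z)$ at every pair at angle $\theta$. Hence $\mathrm{MSE}^*_{n,m}(\theta)=\min_{\mathbf Z}\mathcal E(\mathbf Z)$.

Rescaling rows does not affect (1), so $\mathbf{ZO}$ can be given standard Gaussian rows. Orthonormal $\mathbf Z$ then yields $\mathbf G_{\rm ort}$.

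Our lower bounds also cover nonlinear hash functions, provided that they are unbiased.

**Proposition 2.3.** Let $\phi:S^{n-1}\to\{\pm1\}^m$ be a jointly measurable random map with $\frac1m\mathbb E[\phi(\mathbf x)^\top\phi(\mathbf y)]=K^{\rm ang}(\mathbf x,\mathbf y)$ for all $\mathbf x,\mathbf y$. Then there is a random $\mathbf M$ such that, almost surely, $\phi(\mathbf x)=\operatorname{sign}(\mathbf{Mx})$ for almost every $\mathbf x$. In particular, its worst-case MSE at angle $\theta$ is at least $\mathrm{MSE}^*_{n,m}(\theta)$.

## 3 Optimality of Gaussian orthogonal matrices

Potentials in different dimensions are related by projection.

**Lemma 3.1.** Let $2\le d\le n$, and let $\Theta$ be the angle between the projections onto $\mathbb R^d$ of a uniform pair at angle $\theta$. Then $f_{n,\theta}=\mathbb Ef_{d,\Theta}$. Moreover,
$$f_{2,\theta}(\cos^2\alpha)=1-\tfrac4\pi\min\{\alpha,\theta,\pi-\theta\}\qquad(0\le\alpha\le\pi/2).$$

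Thus $f$ is nondecreasing, and every pair of rows is best made orthogonal.

**Theorem 3.2.** For $m\le n$ and every $\theta$, the matrix $\mathbf G_{\rm ort}$ is minimax:
$$\mathrm{MSE}^*_{n,m}(\theta)=\tfrac1m+\big(1-\tfrac1m\big)f(0)-K^2 .$$
If $n\ge3$, any matrix that is minimax at one angle has almost surely orthogonal rows.

By Lemma 2.2, all matrices with orthogonal rows have exactly this MSE on average over pairs at angle $\theta$. This includes the $\mathbf{SD}$-product matrices of Choromanski et al. (2017), with any number of blocks. It agrees with their experiments, in which these matrices and $\mathbf G_{\rm ort}$ perform almost identically on the angular kernel.

## 4 More features than dimensions

When $m>n$ some rows must be correlated, and the best arrangement depends on higher derivatives of $f$. Write $A(u)=\arcsin^2\sqrt u$.

**Theorem 4.1 (Key result).** Let $k\ge1$ and $n\ge2k+2$. For every $\theta$, the potential is $k$ times continuously differentiable on $(0,1)$, and
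$$0<f_{n,\theta}^{(k)}(u)<\frac8{\pi^2}A^{(k)}(u).$$

*Proof (Sketch).* By Lemma 3.1 it suffices to take $n=2k+2$. Averaging $f_{n,\theta}$ over the angle between two correlated Gaussian vectors gives an elementary function. We invert this averaging explicitly on the $k$th derivative. The result is a positive mixture of partial integrals of a Legendre reproducing kernel. These reduce to Fejér's sums of Legendre polynomials and lie in $[0,2]$. See §9.1 for the full proof. ∎

We apply this to the following configurations.

**Definition 4.2.** Let $k=2d+\epsilon\ge1$ with $\epsilon\in\{0,1\}$. A matrix $\mathbf Z$ with unit rows is *sharp of order $k$* if there are $0<a_1<\dots<a_d<1$ such that:

1. every $u_{ij}$ with $i\ne j$ is a root of $u^\epsilon\prod_{l=1}^d(u-a_l)$;
2. $m^{-2}\sum_{i,j}p(u_{ij})=\mathbb Ep(U)$ for every polynomial $p$ of degree less than $k$.

**Theorem 4.3 (Exact minimax embeddings).** If $\mathbf Z$ is sharp of order $k$ and $n\ge2k+2$, then $\mathbf{ZO}$ is minimax at every angle:
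$$\mathrm{MSE}^*_{n,m}(\theta)=\mathcal E(\mathbf Z)\qquad\text{for all }\theta\in(0,\pi).$$
If another random matrix of the same size is minimax at one angle, its normalized rows are almost surely sharp with the same parameters. The lower bound persists if the weights $1/m$ in (1) are replaced by data-independent nonnegative weights summing to one.

The following classical systems qualify (Delsarte et al., 1977; Calderbank et al., 1997; Strohmer and Heath, 2003).

| Rows of $\mathbf Z$ | $n$ | $m$ | $u_{ij}$ for $i\ne j$ | $k$ |
|---|---|---|---|---|
| Regular simplex | $\ge6$ | $n+1$ | $1/n^2$ | 2 |
| Any equiangular tight frame | $\ge6$ | any $m>n$ for which one exists | $\frac{m-n}{n(m-1)}$ | 2 |
| Kerdock system | $4^j\ge16$ | $n(n+2)/2$ | $0,\ 1/n$ | 3 |
| Roots of $E_8$, up to sign | 8 | 120 | $0,\ 1/4$ | 3 |
| Minimal Leech vectors, up to sign | 24 | 98280 | $0,\ 1/16,\ 1/4$ | 5 |

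One matrix is optimal at all angles, so we may sum over pairs of data points. Among rotation-invariant random matrices, $\mathbf{ZO}$ therefore minimizes the expected squared Frobenius error of the Gram matrix of *every* dataset.

### 4.1 How far stacking can be improved

Let $\mathbf H$ be the normalized Hadamard matrix. For $n=4^j$ there are fixed diagonal sign matrices $\mathbf D_1,\dots,\mathbf D_{n/2}$ such that rows from different blocks among
$$\mathbf I,\ \mathbf{HD}_1,\ \dots,\ \mathbf{HD}_{n/2}$$
have inner product $\pm n^{-1/2}$ (Calderbank et al., 1997). This is the Kerdock system. A *Kerdock embedding* applies one rotation $\mathbf O$ and then $m/n$ of these blocks. It takes time $O(n^2+m\log n)$, compared with $\Theta(mn)$ for stacked dense blocks.

Define
$$V=1+(n-1)f(0)-nK^2,\qquad \delta=K^2-f(1/n).$$
When $n$ divides $m$, stacking independent copies of $\mathbf G_{\rm ort}$ gives MSE $V/m$.

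**Theorem 4.4.** For $n\ge8$ and all $m$ and $\theta$, we have $\delta>0$ and
$$m\,\mathrm{MSE}^*_{n,m}(\theta)\ \ge\ V-(m-n)\delta-\tfrac{n+2}2\delta .\tag{2}$$
For $n=4^j\ge16$, every Kerdock embedding has $m\,\mathrm{MSE}=V-(m-n)\delta$, and the remaining gap satisfies $\frac{n+2}2\delta\le\frac{n+2}{n^2}V$. For fixed $\theta$, as $n\to\infty$,
$$V\to1-K^2-\tfrac4{\pi^2}\sin^2\theta,\qquad n^2\delta\to\tfrac8{3\pi^2}(1-\cos^4\theta).$$

For example, take $\theta=\pi/2$ and $m=n(n+2)/2$. The limit of $m\,\mathrm{MSE}$ is $1$ for iid rows, $1-4/\pi^2\approx0.595$ for stacked blocks, and $1-16/(3\pi^2)\approx0.460$ at the optimum. The best possible relative improvement over stacking thus tends to $4/(3\pi^2-12)\approx22.7\%$.

## 5 Understanding the role of the dimension

**Right angles.** At $\theta=\pi/2$ the potential has a form that explains the threshold in Theorem 4.1.

**Proposition 5.1.** Let $n\ge3$ and $\Lambda=U/(1-U)$. Then
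$$f_{n,\pi/2}(u)=\frac4{\pi^2}\Big[A(u)+\mathbb E\operatorname{arsinh}^2\sqrt{u\Lambda}-\mathbb E\operatorname{arsinh}^2\sqrt\Lambda\Big].$$
If $k$ is even and $n\le2k+1$, then $f^{(k)}_{n,\pi/2}(u)\to-\infty$ as $u\downarrow0$.

The dimension $2k+2$ is the first in which $\Lambda$ has a finite $k$th moment.

**A sharp system that is not minimax.** The six diagonals of the icosahedron form an equiangular tight frame in $\mathbb R^3$. They minimize the angle-averaged error of Bilyk and Lacey, because $A$ is increasing and convex. At a fixed angle they can be beaten.

**Proposition 5.2.** Let $n=3$, $m=6$ and $\theta=\pi/2$. The rotated icosahedral system has MSE greater than $0.057$. The rotated system with rows $\mathbf e_i\pm\mathbf e_j$, $i<j$, has MSE less than $0.054$.

## 6 Conclusion

For the angular kernel, $\mathbf G_{\rm ort}$ cannot be improved when $m\le n$. For $m>n$, sharp systems in sufficiently high dimension are exactly optimal at all angles. The exact optimum for general $m$ remains open. Our threshold is best possible for even derivatives of the potential, but some sharp systems below it, such as the $E_6$ and $E_7$ root lines, may still be minimax. The bounds concern averages of sign products and do not address other decoders.

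# APPENDIX

The main proofs are those of Theorem 4.1 (§9.1) and Theorem 4.3 (§9.2). We write $f[b_0,\dots,b_j]$ for a divided difference and $(a)_j$ for a rising factorial.

## 7 Proofs of results in §2

### 7.1 Proof of Lemma 2.2

Fix the rows and let $(\mathbf x,\mathbf y)$ be a uniform pair. The variables $X_i=\operatorname{sign}(\mathbf z_i^\top\mathbf x)\operatorname{sign}(\mathbf z_i^\top\mathbf y)$ satisfy $\mathbb EX_i=K$ and $\mathbb EX_iX_j=f(u_{ij})$. Their average therefore has mean $K$ and variance $\mathcal E(\mathbf Z)$. This gives the first two claims.

A supremum is at least an average, so $\mathrm{MSE}^*\ge\min\mathcal E$. The minimum exists by compactness, and a randomly rotated minimizer attains it. ∎

### 7.2 Proof of Proposition 2.3

Let $\sigma$ be the uniform probability measure on the sphere. Put $\mathbf r_i=\int\phi_i(\mathbf x)\mathbf x\,d\sigma$ and $\kappa=\int|x_1|\,d\sigma$. For a unit vector $\mathbf z$ we have $\mathbf z^\top\mathbf r_i\le\kappa$, with equality exactly when $\phi_i(\mathbf x)=\operatorname{sign}(\mathbf z^\top\mathbf x)$ almost everywhere. In particular $\|\mathbf r_i\|\le\kappa$. Unbiasedness gives
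$$\frac1m\sum_i\mathbb E\|\mathbf r_i\|^2=\iint K^{\rm ang}(\mathbf x,\mathbf y)\,\mathbf x^\top\mathbf y\,d\sigma\,d\sigma .$$
Applying the same identity to one uniformly random hyperplane shows that the right side is $\kappa^2$. Hence every $\|\mathbf r_i\|$ equals $\kappa$ almost surely, and we take the $\mathbf r_i$ as the rows of $\mathbf M$.

Both members of a uniform pair have law $\sigma$, so null sets do not affect the average in Lemma 2.2. ∎

## 8 Proofs of results in §3

### 8.1 Proof of Lemma 3.1

Choose $\mathbf z,\mathbf z'\in\mathbb R^d$. The four signs depend only on the projections of $\mathbf x,\mathbf y$. These are almost surely linearly independent and have an $O(d)$-invariant law. Given $\Theta$, their directions form a uniform pair, which proves the first claim.

In the plane, lines through the origin form a circle of length $\pi$. The function $\mathbf z\mapsto\operatorname{sign}[(\mathbf z^\top\mathbf x)(\mathbf z^\top\mathbf y)]$ is negative on a uniformly placed arc of length $\theta$. The symmetric difference of this arc and its shift by $\alpha$ has length $2\min\{\alpha,\theta,\pi-\theta\}$. This gives the formula. ∎

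### 8.2 Proof of Theorem 3.2

Take $d=2$ in Lemma 3.1. Then
$$f(\cos^2\alpha)-f(0)=\tfrac4\pi\,\mathbb E\big(\min\{\Theta,\pi-\Theta\}-\alpha\big)_+\ge0,$$
and optimality follows from Lemma 2.2.

Let $n\ge3$. Let $\mathbf x^*,\mathbf y^*$ be the basis of $\operatorname{span}(\mathbf x,\mathbf y)$ dual to $\mathbf x,\mathbf y$, and let $\mathbf w$ be a unit vector orthogonal to this span. The vectors $\mathbf x^*+\mathbf w$ and $\mathbf y^*-(\mathbf x^{*\top}\mathbf y^*)\mathbf w$ are orthogonal. On the plane they span, $\mathbf x$ and $\mathbf y$ have nonzero orthogonal projections.

So $\pi/2$ lies in the support of $\Theta$, and $f(u)>f(0)$ for all $u>0$. Only orthogonal rows therefore minimize $\mathcal E$. By Lemma 2.2, a minimax $\mathbf M$ minimizes $\mathcal E$ almost surely. ∎

## 9 Proofs of results in §4

### 9.1 Proof of Theorem 4.1

We compute a Gaussian average of $f$ (Lemma 9.1), invert it (Proposition 9.2), and establish positivity (Lemma 9.3).

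Let $n\ge3$, $N=n/2$ and $v=\cos^2\theta$, and write $f_v$ for $f_{n,\theta}$. Let $d\mu(w)=dw/(2\sqrt{1-w})$ on $(0,1)$. Direct integration gives $A'(u)=\int(1-wu)^{-1}d\mu(w)$, so
$$A^{(k)}(u)=(k-1)!\int\frac{w^{k-1}}{(1-wu)^k}\,d\mu(w).\tag{3}$$

Let $\mathbf X,\mathbf Y\in\mathbb R^n$ have iid coordinate pairs, each standard bivariate normal with correlation $\rho=\sqrt r$, where $0\le r<1$. For bounded measurable $g$, set
$$(Tg)(r)=\mathbb E\,g\big(\cos^2\angle(\mathbf X,\mathbf Y)\big).$$

**Lemma 9.1.** Let $B_j\sim\mathrm{Beta}(j+\frac12,N-\frac12)$. Then
$$(Tg)(r)=(1-r)^N\sum_{j\ge0}\frac{(N)_j}{j!}r^j\,\mathbb Eg(B_j),\tag{4}$$
and $Tg\equiv0$ implies $g=0$ almost everywhere. Moreover,
$$T[v\mapsto f_v(u)](r)=F_r(u):=\tfrac4{\pi^2}\big[A(r)+A(u)-A(ru)\big].\tag{5}$$

*Proof.* Both formulas are classical: (4) goes back to Fisher, and for (5) see Cheng (1969). We give short derivations.

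Given $\mathbf X$, the squared cotangent of the angle is a noncentral $\chi_1^2$ variable, with noncentrality $r\|\mathbf X\|^2/(1-r)$, divided by an independent $\chi^2_{n-1}$ variable. The numerator is a Poisson mixture of $\chi^2_{2j+1}$ variables. Averaging over $\|\mathbf X\|^2/2\sim\mathrm{Gamma}(N)$ turns the Poisson weights into those of (4).

If $Tg\equiv0$, all moments of the finite signed measure $g(v)v^{-1/2}(1-v)^{N-3/2}dv$ vanish. Hence $g=0$ almost everywhere.

Given their angle, the directions of $\mathbf X,\mathbf Y$ form a uniform pair. With $t=\sqrt u$, the left side of (5) is thus the expected product of the signs of four normal variables with covariance
$$\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}\otimes\begin{pmatrix}1&t\\t&1\end{pmatrix}.$$
By Plackett's identity, its derivative in one correlation $c$ is $\frac4{\pi^2}\arcsin(c')/\sqrt{1-c^2}$, where $c'$ is the partial correlation of the other two variables. Inverting the Kronecker product gives $c'=t$ for the two pairs with $c=t$, and $c'=-\rho t$ for the two pairs with $c=\rho t$. Integrating in $t$ from the value $\frac4{\pi^2}\arcsin^2\rho$ at $t=0$ yields (5). ∎

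For $0<W\le1$ and $0\le v<1$, define
$$e_W(v)=W^{-1/2}\Big(\frac{1-v/W}{1-v}\Big)^{N-3/2}\mathbf 1\{v<W\},\qquad\text{so that }0\le e_W\le W^{-1/2}.$$

**Proposition 9.2.** Suppose that $J\in L^1[0,1]$ satisfies
$$\int_0^1\frac{J(b)\,db}{(1+\xi b)^N}=1-\Big(\frac\xi{1+\xi}\Big)^k\qquad\text{for all }\xi\ge0.\tag{6}$$
For $0<\zeta<1$, put $g_\zeta(v)=\int_0^1J(b)\,e_{1-(1-\zeta)b}(v)\,db$. Then for every $v\in[0,1)$ we have $f_v\in C^k(0,1)$ and
$$f_v^{(k)}(u)=\frac{4(k-1)!}{\pi^2}\int\frac{w^{k-1}}{(1-wu)^k}\,g_{wu}(v)\,d\mu(w).\tag{7}$$

*Proof.* Substituting $v=Wv'$ in the beta integral gives $\mathbb Ee_W(B_j)=W^j$. By (4),
$$(Te_W)(r)=\Big(\frac{1-r}{1-rW}\Big)^N.$$
For $W=1-(1-\zeta)b$, this equals $(1+\xi b)^{-N}$ with $\xi=(1-\zeta)r/(1-r)$. Hence (6) gives
$$(Tg_\zeta)(r)=1-\Big(\frac{(1-\zeta)r}{1-\zeta r}\Big)^k.$$

Let $\Psi_v(u)$ denote the right side of (7). Since $W\ge\zeta$, we have $|g_\zeta|\le\|J\|_1\zeta^{-1/2}$. By dominated convergence, $\Psi$ is continuous in $(v,u)\in[0,1)\times(0,1)$. It is bounded uniformly in $v$ for $u$ in compact subsets of $(0,1)$. Fubini's theorem and (3) give
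$$T[v\mapsto\Psi_v(u)](r)=\tfrac4{\pi^2}\big[A^{(k)}(u)-r^kA^{(k)}(ru)\big]=F_r^{(k)}(u).$$

Let $\Delta_h^k$ be the $k$th forward difference, with $0<u<u+kh<1$. By (5), $T$ annihilates the bounded continuous function
$$v\mapsto\Delta^k_hf_v(u)-\int_{[0,h]^k}\Psi_v(u+s_1+\dots+s_k)\,ds.$$
By Lemma 9.1 it vanishes on $[0,1)$. A continuous function whose $k$th differences all vanish is a polynomial of degree less than $k$. So $f_v$ differs from a $k$-fold antiderivative of $\Psi_v$ by such a polynomial, which proves (7). ∎

**Lemma 9.3.** Let $P_j$ be the Legendre polynomials, and let $J_k(b)=\sum_{j=0}^{k-1}(2j+1)P_j(1-2b)$. Then $J_k$ satisfies (6) with $N=k+1$. Moreover,
$$I_k(\beta):=\int_0^\beta\frac{J_k(b)}{\sqrt{1-b}}\,db\in[0,2]\qquad(0\le\beta\le1),$$
and $I_k$ takes the values $0$ and $2$ at only finitely many points.

*Proof.* By orthogonality, $\int_0^1J_k\,p=p(0)$ for polynomials $p$ of degree less than $k$. The left side of (6) is therefore $1+O(\xi^k)$ as $\xi\to0$.

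Next expand $J_k$ in the basis $b^i(1-b)^{k-1-i}$, $0\le i<k$, and use the beta integral
$$\int_0^1\frac{b^{a-1}(1-b)^{a'-1}}{(1+\xi b)^{a+a'}}\,db=\frac{\mathrm B(a,a')}{(1+\xi)^a}.\tag{8}$$
This shows that the left side of (6) is a polynomial in $q=1/(1+\xi)$ of degree at most $k$, with no constant term. The only such polynomial equal to $1+O((1-q)^k)$ at $q=1$ is $1-(1-q)^k$. This proves (6).

The Legendre generating function gives, for small $\tau$,
$$\sum_{k\ge1}\tau^{k-1}J_k(1-s^2)=\frac{1+\tau}{((1+\tau)^2-4\tau s^2)^{3/2}}.$$
Since $I_k(1-s^2)=2\int_s^1J_k(1-s'^2)\,ds'$, integration yields
$$\sum_{k\ge1}\tau^{k-1}I_k(1-s^2)=\frac2{1-\tau^2}-\frac{2s}{(1+\tau)\sqrt{(1+\tau)^2-4\tau s^2}}.$$
Put $S_k(s)=s\sum_{j<k}P_j(1-2s^2)$. Comparing coefficients,
$$I_k(1-s^2)=\begin{cases}2S_k(s),&k\text{ even},\\2-2S_k(s),&k\text{ odd}.\end{cases}$$

We bound $S_k$ by Fejér's argument. For $0<s<1$, the Mehler–Dirichlet formula states that
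$$P_j(1-2s^2)=\frac2\pi\int_{\arcsin s}^{\pi/2}\frac{\sin((2j+1)\varphi)}{\sqrt{\sin^2\varphi-s^2}}\,d\varphi .$$
Summing over $j<k$ gives
$$S_k(s)=\int_{\arcsin s}^{\pi/2}\sin^2(k\varphi)\,\frac{2s\,d\varphi}{\pi\sin\varphi\sqrt{\sin^2\varphi-s^2}}.$$
The substitution $c=\cot\varphi$ shows that the measure multiplying $\sin^2(k\varphi)$ has total mass one. Thus $0\le S_k\le1$. Finally, $S_k$ is a nonconstant polynomial, so it equals $0$ or $1$ only finitely often. ∎

*Proof of Theorem 4.1.* First let $n=2k+2$, and apply Proposition 9.2 with $J=J_k$. Fix $0<\zeta<1$ and $0\le v<1$. With $W=1-(1-\zeta)b$, write
$$e_W(v)=\frac{\eta(b)}{\sqrt{1-b}},\qquad \eta(b)=\sqrt{\frac{1-b}W}\,\Big(\frac{(1-v/W)_+}{1-v}\Big)^{k-1/2}.$$
Both factors of $\eta$ are continuous, nonnegative and nonincreasing in $b$. Also $\eta(0)=1$ and $\eta(1)=0$. So $-d\eta$ is a probability measure without atoms. Integration by parts and Lemma 9.3 give
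$$g_\zeta(v)=\int_0^1I_k\,(-d\eta)\in(0,2).$$
Comparing (7) with (3) proves the theorem in this dimension.

For $n>2k+2$, Lemma 3.1 gives $f_{n,\theta}=\mathbb Ef_{2k+2,\Theta}$ with $\Theta\in(0,\pi)$ almost surely. The bound just proved is uniform in $\Theta$. The finite-difference argument of Proposition 9.2 therefore gives $f^{(k)}_{n,\theta}=\mathbb Ef^{(k)}_{2k+2,\Theta}$, and both strict inequalities are preserved. ∎

### 9.2 Proof of Theorem 4.3

Given Theorem 4.1, this follows the method of Cohn and Kumar (2007). Call a polynomial $R(t)$ *positive definite* if $R(\mathbf z^\top\mathbf z')$ is a positive semidefinite kernel on $S^{n-1}$. By Schoenberg's theorem, this holds exactly when its coefficients in the Gegenbauer polynomials for $S^{n-1}$ are nonnegative. Products of such polynomials are positive definite. When $d\ge2$ we also need the following result.

> **Cohn and Kumar (2007, Theorem 3.1).** Let $q_0,q_1,\dots$ be the monic orthogonal polynomials for a positive weight on an interval. Let $\gamma\in\mathbb R$, and let $a_1<\dots<a_d$ be the roots of $q_d+\gamma q_{d-1}$. Then for $i<d$, the product $\prod_{l\le i}(u-a_l)$ is a positive combination of $q_0,\dots,q_i$.

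**Interpolation.** Let $b_1\le\dots\le b_k$ list each $a_l$ twice, together with $0$ once if $\epsilon=1$. Put $\pi_j(u)=\prod_{i\le j}(u-b_i)$. The Hermite interpolant of $f$ at these nodes is
$$h=f(b_1)+\sum_{j=1}^{k-1}f[b_1,\dots,b_{j+1}]\,\pi_j .$$
By Theorem 4.1, $f',\dots,f^{(k)}$ are positive on $(0,1)$, so these divided differences are positive. The remainder formula gives $f(u)-h(u)=f^{(k)}(u')\pi_k(u)/k!$ for some $u'\in(0,1)$. Since $\pi_k\ge0$ on $[0,1]$, we have $f\ge h$ there, with equality only at the nodes. These applications of Rolle's theorem need only continuity of $f$ at $0$ and $1$.

**Positive definiteness.** Let $R_i(t)=t^\epsilon\prod_{l\le i}(t^2-a_l)$ for $0\le i\le d$. Each $\pi_j(t^2)$ with $1\le j<k$ is a product of two such polynomials, so it suffices to treat the $R_i$.

Let $t$ be a coordinate of a uniform unit vector, and let $Q$ be a polynomial of degree at most $k-2$ with the parity of $k$. Then $R_dQ$ has degree less than $k$ in $t^2$, and Definition 4.2 gives
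$$\mathbb E[R_d(t)Q(t)]=R_d(1)Q(1)/m.\tag{9}$$
Taking $Q$ to be a Gegenbauer polynomial shows that the lower coefficients of $R_d$ are nonnegative. Its top coefficient is positive, so $R_d$ is positive definite.

Now take $Q(t)=t^\epsilon(1-t^2)p(t^2)$ with $\deg p\le d-2$. By (9), $\prod_{l\le d}(u-a_l)$ has the form $q_d+\gamma q_{d-1}$ for the weight $u^{\epsilon-1/2}(1-u)^{(n-1)/2}$ on $(0,1)$. For this weight, $t^\epsilon q_l(t^2)$ is the monic Gegenbauer polynomial of degree $2l+\epsilon$ for $S^{n+1}$. It is therefore positive definite on $S^{n-1}$. The quoted theorem shows that $R_i$ is positive definite for $i<d$.

**The bound.** Consider any $m$ unit rows, with squared inner products $u'_{il}$, and weights $\lambda_i\ge0$ summing to one. As in Lemma 2.2, the averaged MSE is $\sum_{i,l}\lambda_i\lambda_lf(u'_{il})-K^2$.

Removing the constant Gegenbauer term from $\pi_j(t^2)$ leaves it positive definite. Hence
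$$\sum_{i,l}\lambda_i\lambda_l\,\pi_j(u'_{il})\ge\mathbb E\pi_j(U)\qquad(1\le j<k).$$
It follows that
$$\sum_{i,l}\lambda_i\lambda_lf(u'_{il})\ \ge\ \mathbb Eh(U)+(1-h(1))\sum_i\lambda_i^2\ \ge\ \mathbb Eh(U)+\frac{1-h(1)}m .$$
By Definition 4.2, equality holds for $\mathbf Z$ with uniform weights.

Conversely, equality forces uniform weights, because $h(1)<1$. It then forces every off-diagonal $u'_{il}$ to be a node, and forces equality for each $\pi_j$. These are the two conditions of Definition 4.2. Lemma 2.2 completes the proof. ∎

### 9.3 Proof of Theorem 4.4

Since $n\ge8$, the derivatives $f',f'',f'''$ are positive. Put $c=f[0,\frac1n,\frac1n]>0$. Using $\mathbb EU=1/n$ and $\mathbb Ef(U)=K^2$,
$$\delta=\mathbb E\Big[f[U,\tfrac1n,\tfrac1n]\,(U-\tfrac1n)^2\Big]\ \ge\ c\operatorname{Var}U=\frac{2(n-1)c}{n^2(n+2)}>0.\tag{10}$$

Any $m$ unit rows satisfy $\sum_{i,j}u_{ij}=\|\mathbf Z^\top\mathbf Z\|_F^2\ge m^2/n$. Bounding each off-diagonal $f(u_{ij})$ below by the tangent at $1/n$ gives
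$$\begin{aligned}m\,\mathcal E(\mathbf Z)&\ge1+(m-1)f(\tfrac1n)-(1-\tfrac1n)f'(\tfrac1n)-mK^2\\&=V-(m-n)\delta-\frac{(n-1)c}{n^2}.\end{aligned}$$
Together with (10), this proves (2).

In a Kerdock embedding, each row is orthogonal to $n-1$ rows and has squared inner product $1/n$ with $m-n$ rows. Hence $m\,\mathcal E=V-(m-n)\delta$. This is nonnegative at $m=n(n+2)/2$, so $\delta\le2V/n^2$, which bounds the gap.

For the limits, $\sqrt n$ times a $2\times2$ block of $\mathbf O$ converges in law to an iid Gaussian matrix. Thus $f\to F:=F_{\cos^2\theta}$ pointwise, with $F_r$ as in (5). Theorem 4.1 bounds $f',f'',f'''$ on $(0,\frac12]$ uniformly in $n$. By the Arzelà–Ascoli theorem, $f'\to F'$ and $f''\to F''$ uniformly there.

The divided difference in (10) lies between $0$ and $f[1,\frac1n,\frac1n]=O(1)$, and tends to $F''(0)/2$ in probability. The variable $(nU-1)^2$ has mean tending to $2$ and bounded second moment. Therefore $n^2\delta\to F''(0)$, and
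$$V=1-f(0)-n\delta-n\big(f(\tfrac1n)-f(0)\big)\to1-K^2-F'(0).$$
The stated values follow from $A(u)=u+u^2/3+O(u^3)$. ∎

## 10 Proofs of results in §5

### 10.1 Proof of Proposition 5.1

By (8), the density of $B\sim\mathrm{Beta}(1,N-1)$ satisfies (6) with $k=1$. For this choice,
$$g_\zeta(0)=\mathbb E(1-(1-\zeta)B)^{-1/2}=\sum_{j\ge0}\frac{(1/2)_j}{(N)_j}(1-\zeta)^j=\mathbb E\frac1{1-(1-\zeta)U}.$$
Hence
$$\frac{g_\zeta(0)}{1-\zeta}=\frac1{1-\zeta}+\mathbb E\frac\Lambda{1+\zeta\Lambda}.$$
Formula (3) extends analytically to negative arguments, where $A(-x)=-\operatorname{arsinh}^2\sqrt x$. So (7) becomes
$$f'(u)=\tfrac4{\pi^2}\big[A'(u)+\mathbb E\,\Lambda A'(-u\Lambda)\big].$$
Integrating from $u=1$, where $f=1$ and $A=\pi^2/4$, gives the stated formula.

By (3), $\Lambda^kA^{(k)}(-u\Lambda)=O(1+\log(1+\Lambda))$ locally uniformly in $u>0$. We may therefore differentiate under the expectation. For even $k$,
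$$f^{(k)}(u)=\tfrac4{\pi^2}\big[A^{(k)}(u)-\mathbb E\,\Lambda^kA^{(k)}(-u\Lambda)\big].$$
By (3) and monotone convergence, the expectation tends to $A^{(k)}(0)\,\mathbb E\Lambda^k$ as $u\downarrow0$. This is infinite when $k\ge(n-1)/2$. ∎

### 10.2 Proof of Proposition 5.2

For $n=3$, the variable $\sqrt\Lambda$ has density $(1+x^2)^{-3/2}$ on $(0,\infty)$. For $0<t<1$,
$$\frac{x}{(1+x^2)^{3/2}\sqrt{1+t^2x^2}}=\frac1{1-t^2}\,\frac d{dx}\Big(t-\sqrt{\frac{1+t^2x^2}{1+x^2}}\Big).$$
Integration by parts gives
$$\frac d{dt}\mathbb E\operatorname{arsinh}^2(t\sqrt\Lambda)=\frac{2t}{1-t^2}\int_0^\infty\Big(\frac1{\sqrt{1+x^2}}-\frac t{\sqrt{1+t^2x^2}}\Big)dx=-\frac{2t\log t}{1-t^2}.$$
Let $\mathrm{Li}_2(u)=\sum_{j\ge1}u^j/j^2$. Proposition 5.1 now reads $f=-\frac13+\frac4{\pi^2}D$, where
$$D(u)=A(u)+\tfrac12\big[\mathrm{Li}_2(u)+\log u\,\log(1-u)\big],\qquad D(0)=0.$$
Evaluating gives $0.5000<D(1/5)<0.5001$ and $0.6073<D(1/4)<0.6075$.

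For six rows and $K=0$,
$$\mathcal E=-\frac19+\frac2{9\pi^2}\sum_{i<j}D(u_{ij}).$$
The icosahedral system has 15 pairs with $u_{ij}=1/5$, so $\mathcal E>0.057$. The rows $\mathbf e_i\pm\mathbf e_j$ have 12 pairs with $u_{ij}=1/4$ and three orthogonal pairs, so $\mathcal E<0.054$. ∎
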